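# Masking in invariant co-ordinate selection

Claude

*Autonomous unpublished manuscript*

**Summary.** Invariant co-ordinate selection finds Fisher's discriminant function in an unlabelled mixture, provided that its two scatter matrices are not proportional. We determine how much contamination is needed to make them proportional, at a symmetric mixture of normal distributions with collinear means and a common covariance matrix, as the dimension $p$ increases. For two groups, a proportion $\{|\kappa|+o(1)\}p^{-3/2}\sqrt{\log p}$ makes all monotone M-functionals and all their reweighted versions proportional at once. Here $\kappa$ is the excess kurtosis of the discriminant. An explicit pair shows that the constant is sharp. A proportion of order $p^{-3/2}\log p$ also defeats the minimum covariance determinant and the biweight S-, constrained M- and MM-functionals, even at breakdown point $\frac12$. For $k$ groups the worst case exponent is $(k+1)/2$. In contrast, when the groups are well separated, a projection-based pair tolerates a proportion that does not depend on $p$.

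*Keywords*: Breakdown point; Cluster analysis; High dimensional data; Mahalanobis distance; Masking; Mixture models; Multivariate scatter

## 1. Introduction

Two scatter matrices agree up to a scalar at an elliptical distribution, so any disagreement between them is evidence of structure. Invariant co-ordinate selection (ICS) extracts this structure from the eigenvectors of one matrix relative to the other. Tyler *et al.* (2009) proved that, at a mixture of normal distributions with a common covariance matrix, some of these eigenvectors span Fisher's discriminant subspace. Their result holds for any two scatter matrices, subject to one proviso on the eigenvalues, or roots. For collinear means, the proviso is that the roots are not all equal.

Tyler *et al.* (2009), sections 6 and 7.3, also suggested that the method is robust. Robust scatter matrices should protect it from scattered outliers, and outliers that form a cluster should appear in the invariant co-ordinates. They asked which data structures call for a high breakdown scatter matrix, expecting the answer to involve high dimensions.

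Later work has examined failures due to unequal centres (Alashwali and Kent, 2016) and has compared scatter pairs for clustering (Alfons *et al.*, 2024). Becquart *et al.* (2025) studied the mixing proportions at which the proviso fails, and found such cases to be rare. We ask instead how far a given mixture is from a distribution at which it fails. The classical construction of this kind is the barrow wheel of Hampel *et al.* (1986), which uses a proportion $1/p$ of outliers, the breakdown level of M-functionals.

We show that much less is enough for scatter matrices that weight observations by Mahalanobis distance. At a symmetric normal mixture with collinear means, a proportion at most $p^{-3/2}$, up to logarithmic factors, makes all the roots exactly equal. A single contamination works for all the pairs under consideration, however well separated the groups are. Trying several of these pairs, or letting the data choose among them, therefore does not help.

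Section 2 defines the functionals and the model. Section 3 gives the masking results, and Section 4 gives pairs that attain the bounds. Section 5 shows that projection-based scatter matrices escape them. Examples are in Section 6, and related work and limitations in Section 7. Proofs are collected in Appendix A.

## 2. Scatter matrices and mixtures

### 2.1. The masking point

Let $V_1$ and $V_2$ be positive definite scatter functionals on $\Re^p$, affine equivariant up to a scalar. At a distribution $G$, the roots $\rho_1\ge\dots\ge\rho_p$ and the vectors $h_j$ solve $V_2(G)h_j=\rho_jV_1(G)h_j$. The invariant co-ordinates are the variables $h_j'Y$.

An *$\varepsilon$-contamination* of $F$ is a distribution $G=(1-\varepsilon)F+\varepsilon H$, with $H$ arbitrary.

*Definition 1.* The *masking point* $\varepsilon^*(V_1,V_2;F)$ is the infimum of those $\varepsilon$ for which some $\varepsilon$-contamination $G$ of $F$ has $V_1(G)\propto V_2(G)$, or leaves one of the two matrices undefined.

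When $V_1(G)\propto V_2(G)$, every direction is an eigenvector, just as at an elliptical distribution.

### 2.2. Distance-based scatter functionals

Write $d^2=(Y-\mu)'V^{-1}(Y-\mu)$ and consider the equation

$$V\propto E_G[u(d^2)(Y-\mu)(Y-\mu)'].\tag{1}$$

We distinguish three types of functional. In each, the weight functions may depend on $p$ and on $G$.

(a) *Monotone M-functionals.* Here $\mu$ is any affine equivariant location functional and $V$ solves equation (1). The function $s\,u(s)$ is positive, continuous, bounded and non-decreasing on $(0,\infty)$.

(b) *Functionals that retain mass $\alpha$.* The pair $(\mu,V)$ solves equation (1) together with $E_G[u(d^2)(Y-\mu)]=0$. Here $u$ is measurable, $0\le u\le1$ and $E_G[u(d^2)]\ge\alpha$.

(c) *One-step W-functionals.* Given an initial pair $(\mu_0,V_0)$ with distances $d_0$, take $\mu=E_G[u_1(d_0^2)Y]/E_G[u_1(d_0^2)]$ and $V\propto E_G[u_2(d_0^2)(Y-\mu_0)(Y-\mu_0)']$. The weights $u_1$ and $u_2$ are arbitrary.

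Let $\mathcal D$ consist of the functionals obtained from type (a) by finitely many steps of type (c), possibly none. It contains Tyler's shape matrix, the $t$ M-functionals, the covariance matrix and the fourth-moment scatter matrix. Let $\mathcal D_\alpha$ be the larger class in which type (b) may also be the starting point.

Type (b) covers the usual high breakdown functionals. Suppose that every hyperplane has probability less than $\alpha$. The minimum covariance determinant (MCD) functional with coverage $\alpha$ is then the mean and covariance matrix of the mass $\alpha$ that is closest in its own Mahalanobis distance (Cator and Lopuhaä (2012), theorem 3.2).

The biweight S-, constrained M- and MM-functionals minimize $E_G[\ell(d^2)]$ among pairs with a given determinant, where $\ell(s)=1-(1-s)_+^3$. They therefore satisfy the equations in (b) with $u(s)=(1-s)_+^2\ge1-\ell(s)$. For tuning with breakdown point up to $\frac12$, the minimum is at most $\frac12$, so we can take $\alpha=\frac12$.

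### 2.3. The mixture model

*Condition 1.* The variable $U$ is symmetric about 0, takes finitely many values and has variance 1. For some $0<\lambda<1$, the distribution $F$ is that of

$$X=(Z,N_1,\dots,N_{p-1})',\qquad Z=\sqrt\lambda\,U+\sqrt{1-\lambda}\,N_0,$$

where the $N_j$ are standard normal, and all the variables $U,N_0,\dots,N_{p-1}$ are independent. The law of $Z$ stays fixed as $p\to\infty$.

Up to an affine transformation, this is the general symmetric normal mixture with collinear means and a common covariance matrix. Fisher's discriminant function is $Z$, and the groups are well separated when $\lambda$ is near 1.

Let $k\ge2$ be the smallest integer for which $\kappa=E[Z^{2k}]-E[N_0^{2k}]\ne0$. Let $\mathrm{He}_j$ denote the monic Hermite polynomials that are orthogonal under the standard normal density $\phi$. Put

$$\nu_p=\frac{(2p)^{-(k-1)/2}}{(k-1)!},\qquad \Lambda_p=\max_{|t|\le\sqrt{2\log p}}\kappa\,\mathrm{He}_{k-1}(t),\qquad \varepsilon_p=\frac{\nu_p\Lambda_p}{p}.\tag{2}$$

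If $k$ is odd and $\kappa<0$, then $\Lambda_p$ is a positive constant for large $p$. Otherwise $\Lambda_p\sim|\kappa|(2\log p)^{(k-1)/2}$. In particular,

$$\varepsilon_p=|\kappa|\,p^{-3/2}\sqrt{\log p}\qquad\text{when }k=2.$$

## 3. Masking all pairs at once

*Theorem 1.* Assume condition 1 and let $\delta>0$. For all large $p$ there is an $\varepsilon$-contamination $G$ of $F$, with $\varepsilon\le(1+\delta)\varepsilon_p$, such that all members of $\mathcal D$ that exist at $G$ are proportional there.

The exponent has a simple explanation. A distance-based functional sees only the second moments of the data on each Mahalanobis sphere. For $k=2$, the variance of $Z$ on a typical sphere differs from that of the other co-ordinates by about $p^{-1/2}$. Mass $\varepsilon$ at the two poles of the sphere changes this variance by about $\varepsilon p$. Thus a proportion near $p^{-3/2}$ can cancel the signal.

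The poles can correct only a deficit. We therefore first shrink $Z$, so that there is a deficit on all spheres except for a set of probability about $1/p$. This produces the factor $\Lambda_p$.

High breakdown functionals minimize non-convex criteria, so it is not enough to exhibit one common solution of their equations. The next theorem applies to every solution, and so needs no uniqueness assumption for type (b).

*Theorem 2.* Assume condition 1 and fix $\alpha>0$.

(a) If $k\ge3$, theorem 1 holds with $\mathcal D_\alpha$ in place of $\mathcal D$.

(b) If $k=2$, it holds for $\mathcal D_\alpha$ with the bound $\varepsilon\le Cp^{-3/2}\log p$, where $C$ depends only on $\alpha$ and the law of $Z$.

The symmetry of the mixture serves only to make the centres of the functionals agree. It can be dropped when a common centre is used, as advised by Alashwali and Kent (2016).

*Theorem 3.* Assume condition 1 with the symmetry of $U$ replaced by $E[U]=0$, and fix $\alpha>0$. Let $\mu$ be an affine equivariant location functional. Suppose that, on the $p^{-5/4}$-contaminations of $F$, it is weakly continuous and satisfies $|\mu(G)|\le R$, with $R$ independent of $p$. Then for all large $p$ there is an $\varepsilon$-contamination $G$, with $\varepsilon=O(p^{-3/2}\log p)$, at which all the matrices of $\mathcal D_\alpha$ are proportional when their own centres are replaced by $\mu(G)$ in the defining scatter equations.

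## 4. Pairs that attain the bound

Let $(\mu_C,V_C)$ be the Cauchy M-functional of location and scatter. For $0\le\gamma_0<\gamma_1<1$, let $\mathcal E$ be the closed shell on which the Cauchy Mahalanobis distance lies between its $\gamma_0$- and $\gamma_1$-quantiles under $G$. There is no lower limit if $\gamma_0=0$. Define

$$W_{\gamma_0,\gamma_1}(G)=E_G[1_{\mathcal E}(Y)(Y-\mu_C)(Y-\mu_C)'].$$

Both $V_C$ and $W_{\gamma_0,\gamma_1}$ belong to $\mathcal D$.

*Theorem 4.* Assume condition 1 and let $\delta>0$. There are levels $\gamma_0$ and $\gamma_1$, which may depend on $p$, such that $\varepsilon^*(V_C,W_{\gamma_0,\gamma_1};F)\ge(1-\delta)\varepsilon_p$ for all large $p$. Consequently

$$\sup_{V_1,V_2\in\mathcal D}\varepsilon^*(V_1,V_2;F)=\{1+o(1)\}\,\varepsilon_p .\tag{3}$$

By theorem 2, equation (3) also holds for $\mathcal D_\alpha$ when $k\ge3$. When $k=2$, admitting the high breakdown functionals gains at most a factor of order $\sqrt{\log p}$.

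Unequal roots do not by themselves guarantee useful co-ordinates. The same power of $p$ is, however, attained for recovery of the discriminant. Let $z_\gamma$ be the standard normal $\gamma$-quantile, and put $g_\gamma=-\kappa\,\mathrm{He}_{k-2}(z_\gamma)\phi(z_\gamma)/\gamma$.

*Theorem 5.* Assume condition 1. Fix $0<\vartheta<1$ and $0<\gamma\le\frac12$ with $g_\gamma\ne0$, and take $V_1=V_C$ and $V_2=W_{0,\gamma}$. Let $j=1$ if $g_\gamma>0$ and $j=p$ otherwise. Uniformly over all $\varepsilon$-contaminations with

$$\varepsilon\le\vartheta\,\frac{\gamma\,|g_\gamma|}{1-\gamma}\,\frac{\nu_p}{p},$$

the root $\rho_j$ is simple for large $p$, and

$$|\mathrm{corr}_F(h_j'X,Z)|\ge\cos(\tfrac12\arcsin\vartheta)-o(1).$$

*Remark 1.* The choice $\gamma=\frac12$ compares the Cauchy functional with the scatter of the inner half of the data. This is the pair in example 1 of Tyler *et al.* (2009), centred as in their equation (10). For $k=2$ the bound in theorem 5 becomes $\vartheta|\kappa|\pi^{-1/2}p^{-3/2}$. That pair is therefore within a logarithmic factor of the best in $\mathcal D_\alpha$.

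## 5. Projection-based scatter matrices

The preceding limits come from weighting by distance, and they are not inherent in ICS. Let $Y_1$ and $Y_2$ be independent with distribution $G$, and let $\sigma_q(h)$ be the $q$-quantile of $|h'(Y_1-Y_2)|$. Following the approach of Maronna *et al.* (1992), let $P_q(G)$ be any positive definite minimizer of

$$V\mapsto\sup_{h\ne0}\big|\log\{\sigma_q^2(h)/h'Vh\}\big|.$$

*Theorem 6.* Assume condition 1, and let $w$ be the probability that two independent observations come from the same group. Take $V_1=P_{w/2}$ and $V_2=P_{(1+w)/2}$. There is a constant $C$, depending only on $U$, such that for every $p\ge2$, every $\lambda$ and every $\varepsilon$-contamination with $\varepsilon\le\min(w,1-w)/10$,

$$\rho_2/\rho_1\le C(1-\lambda),\qquad \mathrm{corr}_F^2(h_1'X,Z)\ge1-C(1-\lambda).$$

This gives one answer to the question about high breakdown scatter matrices. For well-separated groups in high dimensions, with slight contamination, a projection-based pair succeeds at distributions where every pair in $\mathcal D_\alpha$ fails. A high breakdown point alone does not confer this advantage.

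## 6. Discussion and examples

### 6.1. Two groups

Take two equally weighted groups at squared Mahalanobis distance $\theta$. Then $\lambda=\theta/(4+\theta)$, $k=2$ and $\kappa=-2\lambda^2$. Since $|\kappa|<2$, separating the groups further does little to raise the masking point.

For $\theta=36$, the leading term $\varepsilon_p$ is 0.35% at $p=100$ and 0.013% at $p=1000$. These are values of the asymptotic formula rather than finite $p$ bounds. For sufficiently large $\theta$, the pair in theorem 6 tolerates 5% in every dimension.

Almost all the contamination in theorem 1 lies in two clusters on the discriminant axis, at distance about $\sqrt p$ from the centre. The roots give no sign of these clusters or of the original groups.

### 6.2. More groups

Let $U$ take the values $-\sqrt3$, 0 and $\sqrt3$ with probabilities $\frac16$, $\frac23$ and $\frac16$. Then $k=3$, $\kappa=-6\lambda^3$ and $\varepsilon_p=3\lambda^3/(2p^2)$.

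In general, $k$ is at most the number of groups. Indeed, the square of the polynomial that vanishes on the support of $U$ has mean 0 under $U$ but positive mean under the normal law. Equality holds when $U$ is the $k$-point Gauss–Hermite rule, for which $\kappa=-k!\lambda^k$. Thus, among $k$-group mixtures satisfying condition 1, the worst case of expression (3) is $p^{-(k+1)/2}$ up to logarithmic factors.

## 7. Concluding remarks

### 7.1. Relationship to earlier work

Placing outliers on an axis to restore isotropy is the idea of the barrow wheel (Hampel *et al.* (1986), section 5.5a). Stahel and Mächler raised it in the discussion of Tyler *et al.* (2009). There the outliers must supply the whole variance of one co-ordinate. Here they supply only its variation from sphere to sphere.

Tan and Vershynin (2018) noted that a non-normal distribution with enough symmetry is invisible to radial reweighting. Radial weights are used to detect higher moments by Dudeja and Hsu (2024), and Joshi *et al.* (2025) analysed the role of the radius in low degree spherical harmonics. Lemma 1 is a pointwise expansion in the same spirit, although those papers concern sample size and computation rather than contamination.

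Gauss–Hermite mixtures were used as hard instances by Diakonikolas *et al.* (2017). The proof of lemma 4 uses the embedding of Kent and Tyler (1991), and strong geodesic convexity as in Franks and Moitra (2020). Dimension-free tolerance of outliers is known for other methods of fitting normal mixtures (Bakshi *et al.*, 2022). The role of theorem 6 is to show that it is available within ICS.

### 7.2. Limitations and open questions

All the results concern functionals rather than their sampling behaviour. Theorems 1–3 do not cover symmetrized or local scatter matrices, or the minimum volume ellipsoid. It would be interesting to know the best masking point for functionals that weight pairwise differences by their lengths. For $k=2$, the exact logarithmic factor for $\mathcal D_\alpha$ also remains open.

## Appendix A: Proofs

Write $\nu=\nu_p$ and $m=p-1$, and let $e_1$ be the first unit vector. Positive constants $c$ and $C$ do not depend on $p$ or $H$. The notation $\tilde O(x)$ means $O(x\log^Cp)$, and *negligible* means $O(p^{-A})$ for every $A$. Matrix error terms are in operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

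We use a standard consequence of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $x$ has independent, centred, uniformly sub-Gaussian co-ordinates, then $x'Mx-E[x'Mx]$ has $L^j$-norm at most $C_j\|M\|_F$ for each $j$. The same holds if one co-ordinate has a bounded non-zero mean, since this adds only a linear term.

### A.1. Second moments on spheres

Let $0\le\eta=\tilde O(\nu)$, and let $F_\eta$ be the law of $X$ after its first co-ordinate is multiplied by $\sqrt{1-\eta}$. For $x\in\Re^p$, put $\xi=x_1^2$, $y=|x|^2-x_1^2$ and $s=\xi+y$.

Let $f_n$ be the $\chi^2_n$-density, extended by 0 to the negative axis. Recall that $yf_m(y)/m=f_{m+2}(y)$ and $2f_{n+2}'=f_n-f_{n+2}$. Under $F_\eta$,

$$E[u(s)(\xi-y/m)]=\int u(s)a(s)\,ds,\qquad a(s)=E[\xi f_m(s-\xi)-f_{m+2}(s-\xi)].\tag{4}$$

In particular $\int a=-\eta$. Put $t=(s-m)/\sqrt{2m}$ and $J=\{s:|t|\le\log p\}$.

*Lemma 1.* Uniformly on $J$, the density of $s$ is $f_m(s)\{1+o(1)\}$, and

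$$a(s)=f_m(s)\big[-\eta+\nu\{\kappa\,\mathrm{He}_{k-1}(t)+o(1)\}\big],\tag{5}$$

$$|a'(s)|\le Cf_m(s)(1+|t|)^k(\eta+\nu)/\sqrt p.\tag{6}$$

The integral of $(s+1/s)(|a|+|a'|)$ outside $J$ is negligible.

*Proof.* Let $n\in\{m,m+2\}$ and $|t|\le2\log p$. As a function of $t$, $\log f_n$ has first derivative $-t$, second derivative $-1$ and higher derivatives 0, each with error $\tilde O(p^{-1/2})$. With Stirling's formula this gives, for fixed $j$,

$$f_m(s)=\frac{\phi(t)}{\sqrt{2p}}\{1+o(1)\},\qquad(-1)^jf_n^{(j)}(s)=\frac{f_m(s)}{(2p)^{j/2}}\{\mathrm{He}_j(t)+\tilde O(p^{-1/2})\}.\tag{7}$$

Fix $s\in J$ and put $\tau=(1+|t|)/\sqrt p$. For $0\le r\le\sqrt p/\log p$,

$$f_n(s-r)=f_m(s)[1+O\{(1+r)\tau\}],\qquad|f_n^{(j)}(s-r)|\le C\tau^jf_m(s).$$

The event $\xi>\sqrt p/\log p$ has probability at most $2\exp(-c\sqrt p/\log p)$. Since $f_m(s)\ge\exp(-\log^2p)$ and the $f_n^{(j)}$ are uniformly bounded, this event contributes a negligible multiple of $f_m(s)$ to each expectation below. The claim about the density $E[f_m(s-\xi)]$ follows.

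Put $\Psi(r)=rf_m(s-r)-f_{m+2}(s-r)$ and $\xi_0=(1-\eta)N_0^2$. Apply the identity $E[N_0^2h(N_0)]=E[h(N_0)+N_0h'(N_0)]$ to $h(N_0)=f_{m+2}(s-\xi_0)$. This gives

$$E[\Psi(\xi_0)]=-\eta E[N_0^2f_{m+2}(s-\xi_0)]=-\eta f_m(s)\{1+O(\tau)\}.$$

The first $k-1$ moments of $\xi$ and $\xi_0$ agree, and their $k$th moments differ by $(1-\eta)^k\kappa$. Also

$$\Psi^{(j)}(r)=(-1)^j\{rf_m^{(j)}(s-r)-jf_m^{(j-1)}(s-r)-f_{m+2}^{(j)}(s-r)\}.$$

Taylor expansion to order $k$ at $r=0$ therefore yields

$$E[\Psi(\xi)]-E[\Psi(\xi_0)]=(1-\eta)^k\kappa\,\frac{(-1)^{k-1}f_m^{(k-1)}(s)}{(k-1)!}+O\{\tau^kf_m(s)\}.$$

With expression (7), this proves equation (5). The same calculation with every density differentiated once in $s$ gives $|a'|\le Cf_m(\eta\tau+\tau^k)$, and hence inequality (6).

Finally, $|a|+|a'|\le CE[(1+\xi)(f_{m-2}+f_m+f_{m+2})(s-\xi)]$. For each of these three values of $n$, the event $\xi+\chi_n^2\notin J$ has negligible probability. The Cauchy–Schwarz inequality gives the last claim. ∎

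### A.2. The contamination

Let $a_+$ and $a_-$ be the positive and negative parts of $a$, and let $1/\log p\le\beta\le1$. Let $e$ be uniform on the unit sphere of $\Re^m$. We define two finite measures by writing $x=\sqrt s\,\omega$, with the direction $\omega$ independent of $s$:

- under $H_0$, $\omega=(0,e')'$ and $s$ has density $m\,a_+(s)/s$;
- under $H_1$, $\omega=(\pm\sqrt\beta,\sqrt{1-\beta}\,e')'$ with an independent fair sign, and $s$ has density $m\,a_-(s)/\{(\beta p-1)s\}$.

Put $\tilde G=F_\eta+H_0+H_1$, and let $G$ be $\tilde G$ normalized to a probability.

*Lemma 2.* Whenever the integral exists,

$$\int u(|x|^2)\,xx'\,d\tilde G\quad\text{is a multiple of }I.\tag{8}$$

Suppose also that $\eta\ge c\nu$, and that $a(s)<0$ for $|t|\le(1+\delta')\sqrt{2\log p}$, with $\delta'>0$ fixed. Then $H_0+H_1$ has mass $\{1+o(1)\}\eta/(\beta p)$.

*Proof.* The measure $\tilde G$ is invariant under orthogonal transformations of the last $m$ co-ordinates. So for property (8) it suffices to show that $\int u(s)(\xi-y/m)\,d\tilde G=0$. The factor $\xi-y/m$ equals $-s/m$ under $H_0$ and $s(\beta p-1)/m$ under $H_1$. The integral is therefore $\int u(a-a_++a_-)=0$.

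By lemma 1 and expression (7), both $\int a_+$ and the mass of $H_0$ are $\tilde O(\nu p^{-1-\delta'})=o(\eta/p)$. Hence $\int a_-=\eta\{1+o(1)\}$. Since $m/s\to1$ on $J$ and the contribution from outside $J$ is negligible, $H_1$ has the stated mass. ∎

### A.3. Proof of theorem 1

Take $\beta=1$ and $\eta=(1+\delta/2)\nu\Lambda_p$. For small $\delta'$ and large $p$, we have $\kappa\,\mathrm{He}_{k-1}(t)\le(1+\delta/4)\Lambda_p$ on $|t|\le(1+\delta')\sqrt{2\log p}$. By equation (5), lemma 2 applies. Thus $G$ is an $\varepsilon$-contamination of $F_\eta$ with $\varepsilon\le(1+\delta)\varepsilon_p$. Since $F_\eta$ is a linear image of $F$, it suffices to show that every member of $\mathcal D$ has $\mu=0$ and $V\propto I$ at $G$.

For type (a), $\mu=0$ because $G$ is symmetric about 0. Write $V^{-1}=b\exp(\Delta)$ with $\Delta$ symmetric and $\mathrm{tr}(\Delta)=0$. Put $\psi(s)=s\,u(s)$ and $l_x(\tau)=\log\{b\,x'\exp(\tau\Delta)x\}$.

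The function $l_x$ is convex. If $\Delta\ne0$, it is strictly convex for $F_\eta$-almost every $x$. The function $\psi(e^{l_x})\,l_x'$ is the derivative of a convex, strictly increasing function of $l_x$. Its $G$-expectation is therefore strictly increasing in $\tau$ when $\Delta\ne0$. But this expectation vanishes at $\tau=0$ by property (8), and at $\tau=1$ by equation (1). So $\Delta=0$.

By symmetry and property (8), a step of type (c) preserves $\mu=0$ and $V\propto I$. ∎

### A.4. Proof of theorem 2

*Lemma 3.* There is a constant $b_0>0$, depending only on $\alpha$ and the law of $Z$, with the following property. Suppose that the hypotheses of lemma 2 hold, that $\beta\eta\sqrt p\le b_0$ and that $p$ is large. Then every solution of type (b) at $G$ has $\mu=0$ and $V\propto I$.

*Proof.* Let $B$ be $V^{-1}$ rescaled to have trace $p$, absorbing the scale into $u$. Put $\Delta=B-I$.

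*Step 1: preliminary bounds.* By property (8) and a trace calculation, $\int xx'\,d\tilde G\le2I$. Since $\int u\,d\tilde G\ge\alpha$, the Cauchy–Schwarz inequality gives $|\mu|\le C$.

Under $F_\eta$, the densities of the projections $v'x$ with $|v|=1$ are uniformly bounded, and $\int u\,dF_\eta\ge\alpha/2$. Hence

$$cI\le\int u(d^2)(x-\mu)(x-\mu)'\,d\tilde G\le CI.$$

It follows that $cI\le B\le CI$, and that this integral equals $bB^{-1}$ for some $b\ge c$.

*Step 2: radial variation.* Write each of $F_\eta$, $H_0$ and $H_1$ in polar form $\sigma(d\omega)h_\omega(s)\,ds$. For $j=1,2$, let $T_j$ be the sum over the three parts of the measures

$$\sigma(d\omega)\int\big|\{s^jh_\omega(s)\}'\big|\,ds.$$

We claim that

$$\int(v'\omega)^2\,dT_1\le\frac{C|v|^2}{\sqrt p},\qquad\int(\omega'\Delta\omega)^2\,dT_2\le C\Big(\frac1{\sqrt p}+\beta\eta\sqrt p\Big)\|\Delta\|_F^2.\tag{9}$$

For $F_\eta$, with density $f$, we have $(s^jh_\omega)'=s^{j-1}h_\omega L_j$, where

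$$L_j=j-1+\tfrac12(p+x'\nabla\log f)=\tfrac12(p-y)+O(1+\xi).$$

The contributions of $F_\eta$ are thus $E[(v'x)^2|L_1|/s]$ and $E[(x'\Delta x)^2|L_2|/s]$. In every fixed $L^q$-norm, $L_j=O(\sqrt p)$, $1/s=O(1/p)$ and $x'\Delta x=O(\|\Delta\|_F)$, the last because $\mathrm{tr}(\Delta)=0$. Hölder's inequality gives the terms in $p^{-1/2}$.

For the other two parts, lemma 1 gives $\int|a_\pm'|\le C\eta/\sqrt p$ and $\int|(sa_\pm)'|\le C\eta\sqrt p$. The moments of $e$ give the following bounds.

| Part | $s\,h_\omega(s)$ | Bound on $E[(v'\omega)^2]$ | Bound on $E[(\omega'\Delta\omega)^2]$ |
|---|---|---|---|
| $H_0$ | $m\,a_+$ | $v'v/m$ | $C\,\mathrm{tr}(\Delta^2)/p^2$ |
| $H_1$ | $m\,a_-/(\beta p-1)$ | $C\beta\,v'v$ | $C\beta^2\,\mathrm{tr}(\Delta^2)$ |

Multiplying the radial and angular bounds completes the proof of inequalities (9).

*Step 3: location.* On the line $x=r\omega$, $r\in\Re$, the weight $u(d^2)$ is an even function of $r-r_\omega$, where $r_\omega=\omega'B\mu/\omega'B\omega$. By symmetry, each part contributes to $\int u(d^2)\,v'x\,d\tilde G$ the amount

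$$\int\sigma(d\omega)\,v'\omega\int_\Re u(d^2)\,r|r|\,h_\omega(r^2)\,dr.$$

The function $r|r|h_\omega(r^2)$ is odd, so the inner integral would vanish if this function were translated by $r_\omega$. Since $0\le u\le1$, the inner integral is at most $|r_\omega|$ times the total variation of the function, which is $2\int|(sh_\omega)'|\,ds$.

Take $v=B\mu$. The location equation and inequalities (9) give

$$\alpha\,\mu'B\mu\le C\int(v'\omega)^2\,dT_1\le C|\mu|^2/\sqrt p.$$

Hence $\mu=0$ for large $p$.

*Step 4: shape.* Since $\mathrm{tr}(\Delta)=0$,

$$\int u(x'Bx)\,x'\Delta x\,d\tilde G=b\,\mathrm{tr}(\Delta B^{-1})=-b\,\mathrm{tr}(\Delta B^{-1}\Delta)\le-c\|\Delta\|_F^2.$$

By property (8), the same integral with $u(|x|^2)$ in place of $u(x'Bx)$ is 0.

For $0\le u\le1$, $r>0$ and absolutely continuous $g$, differentiating $g(s/r)/r$ with respect to $\log r$ shows that

$$\Big|\int\{u(rs)-u(s)\}g(s)\,ds\Big|\le|\log r|\int|(sg)'|\,ds.$$

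Apply this on each ray, with $g=sh_\omega$ and $r=\omega'B\omega$. By step 1, $|\log r|\le C|\omega'\Delta\omega|$. Therefore

$$c\|\Delta\|_F^2\le C\int(\omega'\Delta\omega)^2\,dT_2\le C(p^{-1/2}+b_0)\|\Delta\|_F^2.$$

For small $b_0$ and large $p$, this forces $\Delta=0$. ∎

To prove theorem 2, choose $\eta$ as in Section A.3. If $k\ge3$, then $\eta\sqrt p\to0$ and lemma 3 applies with $\beta=1$. If $k=2$, take $\beta=b_0/(\eta\sqrt p)$, which is of order $(\log p)^{-1/2}$. The mass in lemma 2 is then $O(\eta^2/\sqrt p)=O(p^{-3/2}\log p)$. The arguments of Section A.3 for types (a) and (c) do not depend on $\beta$. ∎

### A.5. Proof of theorem 3

For $|z|\le R$, put $Z_z=(Z-z)/\sqrt{1+z^2}$ and $\kappa_z=E[Z_z^4]-3$. Lemmas 1 and 2, the shape argument of Section A.3, and steps 1, 2 and 4 of lemma 3 with $\mu=0$ use neither symmetry nor $\kappa\ne0$. With $k=2$, they use only that $E[Z^2]=1$, that $Z$ is sub-Gaussian, and that its density is bounded with logarithmic derivative of at most linear growth. These properties hold for $Z_z$ uniformly in $z$.

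Carry out the construction for $Z_z$, with $\eta=(1+\sup_z|\kappa_z|)\sqrt{\log p/p}$ and $\beta=b_0/(\eta\sqrt p)$. Transforming back gives a contamination $G_z$ of $F$ of size $O(p^{-3/2}\log p)$. At $G_z$, all the matrices are proportional when they are centred at $ze_1$.

The function $a(s)/s$ depends continuously on $z$ in $L^1$. This follows from expression (4), because translation is continuous in $L^1$ and $a(s)/s$ is uniformly bounded near 0. So $G_z$ is weakly continuous in $z$.

By invariance in the last $m$ co-ordinates, $\mu(G_z)=M(z)e_1$. The function $M$ maps $[-R,R]$ continuously into itself, so it has a fixed point $z$. The corresponding $G_z$ is the required distribution. ∎

### A.6. Expansions under arbitrary contamination

In this section $\eta=0$ and $G=(1-\varepsilon)F+\varepsilon H$, with $\varepsilon=\tilde O(\nu/p)$. Put $n=p+1$. Choose $c_0>0$ so that $E_F[c_0^2/(c_0^2+s)]=1/n$; then $c_0\to1$. Let $\tilde x=(x',c_0)'$.

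The Cauchy functional exists and is unique if every affine subspace of dimension $j<p$ has probability less than $(j+1)/n$ (Kent and Tyler, 1991; Dümbgen and Tyler, 2005). This holds here because $\varepsilon<1/n$.

*Lemma 4.* Uniformly in $H$, $|\mu_C|=\tilde O(\nu)$ and

$$V_C\propto I+\varepsilon p\int\frac{xx'}{c_0^2+|x|^2}\,dH+o(\nu).\tag{10}$$

The squared Cauchy distance is an increasing affine function of $s+Q(x)$, where $Q=\tilde O(\nu)$ in every fixed $L^q(F)$-norm.

*Proof.* With $u=n/(1+d^2)$, the Cauchy equations are $E_G[u(x-\mu_C)]=0$ and $E_G[u(x-\mu_C)(x-\mu_C)']=V_C$. Taking a trace gives $E_G[u]=1$. So the matrix $S$ with blocks $V_C+\mu_C\mu_C'$, $c_0\mu_C$ and $c_0^2$ satisfies $\tilde x'S^{-1}\tilde x=1+d^2$ and

$$S=nE_G[\tilde x\tilde x'/\tilde x'S^{-1}\tilde x].\tag{11}$$

Rescale $S$ so that $S=\exp(-\Delta)$ with $\mathrm{tr}(\Delta)=0$. Equation (11) is unaffected.

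The matrix $nE_F[\tilde x\tilde x'/|\tilde x|^2]$ is diagonal, with trace $n$ and last entry 1. Its entries $2,\dots,p$ are equal. Since $\int a=0$, the first entry exceeds them by

$$g_0=\int a(s)\{n/(c_0^2+s)-1\}\,ds=\tilde O(\nu/\sqrt p).$$

This matrix is therefore within $|g_0|$ of $I$ in Frobenius norm.

Consider the convex function $L(\tau)=E_G[\log\{\tilde x'\exp(\tau\Delta)\tilde x/|\tilde x|^2\}]$. We have $L'(1)=0$ by equation (11), and $|L'(0)|\le(\varepsilon+|g_0|/n)\|\Delta\|_F$. If $\Delta$ has eigenvalues $\delta_i$ and orthonormal eigenvectors $v_i$, then

$$L''(\tau)=\tfrac12\sum_{i,j}E_G[w_iw_j](\delta_i-\delta_j)^2,\qquad w_i=\frac{\exp(\tau\delta_i)(v_i'\tilde x)^2}{\tilde x'\exp(\tau\Delta)\tilde x}.$$

There is a $c>0$ with $P_F(|v'\tilde x|\le c)\le\frac14$ for all unit vectors $v$. To see this, use the bounded density of the projection when the first $p$ entries of $v$ have norm at least $\frac1{10}$, and Chebyshev's inequality otherwise. Also $P_F(|\tilde x|^2>5n)\le\frac14$.

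So, while $\tau\|\Delta\|_F\le1$, we have $E_G[w_iw_j]\ge c/p^2$ and hence $L''(\tau)\ge c\|\Delta\|_F^2/p$. Integrating over $\tau$ gives $\min(1,\|\Delta\|_F)\le C(\varepsilon p+|g_0|)$. Therefore $\|\Delta\|_F=\tilde O(\nu)$.

Put $Q=\tilde x'\{\exp(\Delta)-I\}\tilde x$. Its mean is $O(\|\Delta\|_F)$ because $\mathrm{tr}(\Delta)=0$, and so the stated moment bounds hold. By Hölder's inequality, replacing $|\tilde x|^2+Q$ by $|\tilde x|^2$ changes the $F$-part of equation (11) by $O(\|\Delta\|_F/p)$. It changes the $H$-part by $O(\varepsilon p\|\Delta\|_F)=o(\nu)$. Thus

$$S=I+\varepsilon p\int\tilde x\tilde x'/|\tilde x|^2\,dH+o(\nu).$$

The last column gives $|\mu_C|=\tilde O(\nu)$. The Schur complement of the last entry is proportional to $V_C$, and it differs from the upper left block by $\tilde O(\nu^2)$. This proves expression (10). ∎

*Lemma 5.* Let $(\gamma_0,\gamma_1)$ be fixed, or equal to $(0,q)$ or $(1-2q,1-q)$ with $q=\log p/p$. Put $\gamma=\gamma_1-\gamma_0$. Uniformly in $H$, we have $|x|^2\le p\{1+o(1)\}$ on $\mathcal E$, and

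$$W_{\gamma_0,\gamma_1}\propto I+g\,e_1e_1'+\{1+o(1)\}\frac\varepsilon\gamma\int_{\mathcal E}(x-\mu_C)(x-\mu_C)'\,dH+o(\nu).\tag{12}$$

Here $g=\{1+o(1)\}\gamma^{-1}\int_{s_0}^{s_1}a$, and the $t$-values $t_i$ of the $s_i$ satisfy $\Phi(t_i)=\gamma_i+o(\gamma)$, with $\Phi$ the standard normal distribution function.

*Proof.* By lemma 4, $\mathcal E=\{s_0\le s+Q\le s_1\}$, where $s_0=-\infty$ if $\gamma_0=0$. Since $F$ has a density, $P_F(s+Q\le s_i)=\gamma_i+O(\varepsilon)$. By Markov's inequality, $|Q|\le\zeta=\nu p^{1/4}$ outside an event of negligible $F$-probability.

Lemma 1 and expression (7) now give the claim about the $t_i$. They also show that the density of $s$ within $\zeta$ of a finite $s_i$ is $\tilde O(\gamma/\sqrt p)$. The bound on $|x|^2$ follows from $s_1\sim p$ and $\exp(\Delta)=I+o(1)$.

The set of $x$ with $s$ within $\zeta$ of some $s_i$ has $F$-probability $\tilde O(\gamma\zeta/\sqrt p)=o(\gamma\nu)$. Its second-moment matrix is diagonal, and is also $o(\gamma\nu)$ by expressions (4) and (5). We may therefore replace $\mathcal E$ by $\{s_0\le s\le s_1\}$ in the $F$-part, obtaining

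$$E_F[1_{\mathcal E}xx']=bI+\Big(\int_{s_0}^{s_1}a\Big)e_1e_1'+o(\gamma\nu),\qquad E_F[1_{\mathcal E}x]=o(\gamma\nu),$$

where $b=E_F[(y/m)1(s_0\le s\le s_1)]=\gamma\{1+o(1)\}$. Centring at $\mu_C$ changes the first matrix by $o(\gamma\nu)$. Add the $H$-part and divide by $(1-\varepsilon)b$. ∎

### A.7. Proof of theorem 4

If $\Lambda_p\to\infty$, choose $(0,q)$ or $(1-2q,1-q)$ so that the shell lies in a tail where $\kappa\,\mathrm{He}_{k-1}\to+\infty$. On this shell $|t|\ge\{1-o(1)\}\sqrt{2\log p}$. If $\Lambda_p$ is bounded, choose fixed levels corresponding to a short interval around a maximizer of $\kappa\,\mathrm{He}_{k-1}$. In both cases, equation (5) gives $(1-\delta/2)\nu\Lambda_p\le g=\tilde O(\nu)$ for large $p$.

Suppose that $V_C\propto W_{\gamma_0,\gamma_1}$ at an $\varepsilon$-contamination with $\varepsilon\le\varepsilon_p$. For each matrix, consider the ratio of the first diagonal entry to the average diagonal entry. The integrals in expressions (10) and (12) are positive semidefinite. So this ratio is at most $1+\varepsilon p+o(\nu)$ for $V_C$, and at least $1+g-O(\varepsilon/\gamma)-o(\nu)$ for $W_{\gamma_0,\gamma_1}$.

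The two ratios are equal, and $\varepsilon/\gamma\le\nu\Lambda_p/\log p$. Hence $\varepsilon p\ge(1-\delta)\nu\Lambda_p$ for large $p$. Together with theorem 1, this gives equation (3). ∎

### A.8. Proof of theorem 5

Here $\varepsilon p=O(\nu)$. Since $\int_{-\infty}^z\mathrm{He}_{k-1}\phi=-\mathrm{He}_{k-2}(z)\phi(z)$, we have $g=\nu\{g_\gamma+o(1)\}$. Lemmas 4 and 5 give

$$V_1^{-1/2}V_2V_1^{-1/2}\propto I+g\,e_1e_1'+M,\qquad M=\varepsilon\int\Big(\frac{1_{\mathcal E}}\gamma-\frac p{c_0^2+s}\Big)xx'\,dH+o(\nu).$$

The integrand has rank at most 1, with eigenvalue $s1_{\mathcal E}/\gamma-ps/(c_0^2+s)\ge-p$. Outside $\mathcal E$ this eigenvalue is non-positive. On $\mathcal E$ it is convex in $s$, and so it is at most $p(1-\gamma)\gamma^{-1}\{1+o(1)\}$.

Since $\gamma\le\frac12$, the nuclear norm of $\varepsilon$ times the integral is at most $\{\vartheta+o(1)\}|g|$. The difference between the largest and smallest eigenvalues of $M$ is therefore at most $\vartheta'|g|$, where $\vartheta'=\vartheta+o(1)<1$.

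Suppose that $g>0$; the other case follows by a change of sign. By Weyl's inequalities, the largest eigenvalue of $g\,e_1e_1'+\tau M$ is simple for $0\le\tau\le1$. Write its unit eigenvector as $v=e_1\cos\varphi+e\sin\varphi$, where $e\perp e_1$ is a unit vector and $0\le\varphi\le\pi/2$. Put $v_\perp=-e_1\sin\varphi+e\cos\varphi$. Then

$$g\sin\varphi\cos\varphi=\tau\,v_\perp'Mv\le\vartheta'g/2,$$

so $\sin2\varphi\le\vartheta'$. The angle $\varphi$ is continuous in $\tau$ and equals 0 at $\tau=0$. Hence $\varphi\le\frac12\arcsin\vartheta'$ at $\tau=1$.

Finally, $h_1\propto V_1^{-1/2}v$, $V_1\propto I+o(1)$, and $X$ has covariance matrix $I$. The bound on the correlation follows. ∎

### A.9. Proof of theorem 6

In this proof, constants depend only on $U$. Let $\Gamma=\mathrm{diag}(1-\lambda,1,\dots,1)$ and $D=h'(Y_1-Y_2)$. Under $F$, given the group values $U_1$ and $U_2$, the variable $D$ is normal with mean $\sqrt\lambda\,(h'e_1)(U_1-U_2)$ and variance $2h'\Gamma h$. With probability $w$ the mean is 0 because $U_1=U_2$. Hence

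$$P_F(D^2\le c\,h'\Gamma h)\le w/4,\qquad P_F(D^2\le C\,h'\Gamma h)\ge3w/4.$$

When $U_1\ne U_2$, the conditional second moment of $D$ is at least $c|h|^2$. For a normal variable with second moment 1, the probability of $[-x,x]$ tends to 0 with $x$, uniformly in its mean and variance. Using also $E_F[D^2]=2|h|^2$, we obtain

$$P_F(D^2\le c|h|^2)\le w+(1-w)/4,\qquad P_F(D^2\le C|h|^2)\ge1-(1-w)/4.$$

Contamination changes these four probabilities by at most $2\varepsilon\le\min(w,1-w)/5$. Thus $\sigma_{w/2}^2(h)/h'\Gamma h$ and $\sigma_{(1+w)/2}^2(h)/|h|^2$ lie in $[c,C]$ for all $h\ne0$.

Minimizers then exist by compactness. Comparing them with the candidates $\Gamma$ and $I$ shows that, for some constant $K$,

$$K^{-1}\Gamma\le V_1\le K\Gamma,\qquad K^{-1}I\le V_2\le KI.$$

The Courant–Fischer theorem gives $\rho_1\ge K^{-2}/(1-\lambda)$ and $\rho_2\le K^2$. With $|h_1|=1$,

$$1-(h_1'e_1)^2\le h_1'\Gamma h_1\le K^2/\rho_1\le K^4(1-\lambda).$$

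The theorem follows with $C=K^4$. ∎
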